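# How much can more data hurt? Learning curves of convex classifiers with generic feature maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian covariate teacher-student model describes learning with arbitrary teacher and student feature maps. We ask by how much the classification error can rise with the number of samples, in the worst case over all such maps. We first classify the convex losses. For every non-increasing loss and every fixed ridge penalty, the error rises by at most an absolute constant factor. For every other loss the factor is unbounded. We then find the exact worst case for the squared hinge loss, and for the hinge and logistic losses with vanishing regularisation: an error $\varepsilon_1$ can only be followed by errors $\varepsilon_2$ with
$$\pi\varepsilon_2\cot(\pi\varepsilon_2)\ge\cos^2(\pi\varepsilon_1).$$
More data can therefore multiply the max-margin error by at most $\sqrt3$, and this constant is optimal.

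## 1 Introduction

Learning curves need not decrease. A least-squares classifier can be close to random guessing at the interpolation threshold, although it did well with fewer samples [2]. Loureiro et al. [1] solved a teacher-student model general enough to reproduce such curves for random, hand-designed and learned feature maps. They report an interpolation peak for ridge regression. For logistic regression they discuss the separability threshold, and report no comparable peak.

This contrast could be a property of the features that were tried, or of the loss. Since the model of [1] contains every covariance and every teacher, it lets us decide: *over all pairs of feature maps, how much can more data hurt a convex classifier?*

**Model definition —** Teacher features $\mathbf u\in\mathbb R^p$ and student features $\mathbf v\in\mathbb R^d$ are centred and jointly Gaussian. The label is $y=\operatorname{sign}(\boldsymbol\theta_0^\top\mathbf u)$. From $n$ independent samples the student computes
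$$
\hat{\mathbf w}=\arg\min_{\mathbf w}\ \sum_{i=1}^n \ell\Big(\frac{y_i\,\mathbf w^\top\mathbf v_i}{\sqrt d}\Big)+\frac\lambda2\|\mathbf w\|^2 .
$$
We write $\varepsilon(\alpha)$ for the limiting classification error as $n/d\to\alpha$, with the features, the loss and $\lambda>0$ held fixed. The student may see only part of the teacher's field, so Gaussian noise inside the sign is included.

Our **main contributions** are:

- **(C1)** Theorem 1 shows that the rise of the error is bounded if and only if $\ell$ is non-increasing. The bound does not depend on the loss, the penalty, the spectrum or the teacher.
- **(C2)** Theorem 2 gives the exact worst case for max-margin classification, at every error level.
- **(C3)** Theorem 3 gives a sharp ceiling on the error that holds for all non-increasing losses at once.

**Related work —** Sample-wise double descent is well understood for least squares [2, 3, 4], where tuning the penalty can remove it [5]. For classification, exact curves were computed in [6, 7, 8, 9], and power-law rates in [10]. Closest to our question are Kini and Thrampoulidis [7] and d'Ascoli et al. [11], who compare the square and logistic losses in specific models. The latter observe that the logistic peak is absent or mild for noiseless labels. These works evaluate given covariances and do not bound the peak over all of them.

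In distribution-free learning, empirical risk minimisation can be non-monotone [12], and monotonicity can be restored by changing the algorithm [13]. Margin bounds such as [14] control the error at one sample size, but do not compare the actual errors at two sizes. We know of no earlier bound on that ratio which is uniform over feature maps.

We take the asymptotic equations from [1]. Their parametrisation by an effective ridge is standard [3]. We also use the variation-diminishing property of the Gaussian kernel [15].

## 2 Main technical results

Let $\Omega=\sum_i\omega_i\mathbf e_i\mathbf e_i^\top$ be the covariance of $\mathbf v$. Let $\mathbf c$ be the covariance of $\mathbf v$ with the teacher field, normalised to unit variance. The features enter through
$$
\mu_d=\frac1d\sum_i\delta_{\omega_i},\qquad \nu_d=\sum_i\frac{(\mathbf e_i^\top\mathbf c)^2}{\omega_i}\,\delta_{\omega_i}.
$$
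The mass of $\nu_d$ is at most one, and equals one when $\mathbf u=\mathbf v$.

**Assumptions —** We work in the proportional limit of [1]. The covariances have bounded norm, the $\omega_i$ stay in a compact subset of $(0,\infty)$, and $\mu_d\to\mu$, $\nu_d\to\nu\ne0$. We call $(\mu,\nu)$ a *model*. A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell'(0^+)<0$ whose subgradients grow at most linearly. It is *monotone* if it is non-increasing.

Let $G$ be standard normal, and let $Y$ be the absolute value of an independent standard normal. Put $f_V(h)=\operatorname{prox}_{V\ell}(h)-h$. For the sign teacher, and in our normalisation, [1, Theorem 1] states the following. The system
$$
\begin{aligned}
V&=\int\frac{\omega\,d\mu}{\lambda+\hat V\omega},&
m&=\hat m\int\frac{\omega\,d\nu}{\lambda+\hat V\omega},&
q&=\int\frac{\omega^2(\hat m^2d\nu+\hat q\,d\mu)}{(\lambda+\hat V\omega)^2},\\
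\hat V&=-\frac\alpha V\,\mathbb Ef_V'(H),&
\hat m&=\frac\alpha V\,\mathbb E[Yf_V(H)-mf_V'(H)],&
\hat q&=\frac\alpha{V^2}\,\mathbb Ef_V(H)^2,
\end{aligned}\tag{2.1}
$$
where $H=mY+\eta G$ and $\eta^2=q-m^2$, has a unique solution. The overlaps $\mathbf c^\top\hat{\mathbf w}/\sqrt d$ and $\hat{\mathbf w}^\top\Omega\hat{\mathbf w}/d$ converge to $m$ and $q$, and $\varepsilon=\pi^{-1}\arccos(m/\sqrt q)$.

**Theorem 1** (Dichotomy of convex losses).

1. *There is an absolute constant $C$ such that, for every monotone loss, every model, every $\lambda>0$ and all $\alpha_1<\alpha_2$,*
$$\varepsilon(\alpha_2)\le C\,\varepsilon(\alpha_1).$$
2. *If $\ell$ is not monotone, there is $c_\ell>0$ with the following property. For all $\lambda,\delta>0$ there are a model with $\mathbf u=\mathbf v$ and two distinct eigenvalues, and $\alpha_1<\alpha_2$, such that $\varepsilon(\alpha_1)\le\delta$ and $\varepsilon(\alpha_2)\ge c_\ell$.*

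*Proof*: see Appendix C.

Thus unbounded double descent occurs exactly when the loss penalises answers for being too confidently correct.

Next we consider vanishing regularisation. As in [1], the limit $\lambda\to0^+$ is taken after $d\to\infty$. On separable data it selects the max-margin classifier [16].

**Theorem 2** (Exact worst case). *Let $\alpha_1<\alpha_2$. Let $(\varepsilon_1,\varepsilon_2)$ be either*

- *(a) the pair $(\varepsilon(\alpha_1),\varepsilon(\alpha_2))$ for the squared hinge loss $\frac12(1-z)_+^2$ at any $\lambda>0$, or*
- *(b) any limit point of this pair as $\lambda\to0^+$, for the hinge, squared hinge or logistic loss.*

*Then, in every model,*
$$
\pi\varepsilon_2\cot(\pi\varepsilon_2)\ \ge\ \cos^2(\pi\varepsilon_1),\qquad\text{and hence}\qquad \varepsilon_2\le\sqrt3\,\varepsilon_1. \tag{2.2}
$$
*In each setting, every point of the equality curve with $0<\varepsilon_1<\frac12$ is approached by models with $\mathbf u=\mathbf v$ and three distinct eigenvalues. In particular, $\sqrt3$ cannot be lowered.*

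*Proof*: see Appendix D.

Both theorems use a bound in terms of the effective ridge $\kappa=\lambda/\hat V$.

**Theorem 3** (Ceiling). *For every monotone loss, every model and all $\alpha,\lambda>0$,*
$$
\pi\varepsilon\cot(\pi\varepsilon)\ \ge\ \int\frac{\omega}{\omega+\kappa}\,d\nu(\omega).
$$

*Proof*: see Appendix B.3.

As $\kappa\to0$, the right side tends to $\cos^2(\pi\varepsilon_{\rm best})$, where $\varepsilon_{\rm best}$ is the smallest error of a linear student. The extremal models of Theorem 2 attain this limiting bound.

## 3 Applications and limits

**Guarantees for arbitrary features —** By (2.2), max-margin errors of 1%, 10% and 25% can later rise to at most about 1.73%, 16.9% and 37.1%. No knowledge of the covariance is needed. The bound covers logistic regression with vanishing regularisation on both sides of the separability threshold. It also tests the Gaussian description: a limiting curve that violates it cannot come from any sign teacher in the model.

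**The worst feature map —** The extremal models have a few strong features that carry part of the teacher, and many weak features that carry none of it. The student first learns everything the strong features offer. More samples then force it to use the weak features to separate the remaining points, and the error climbs to the ceiling of Theorem 3.

**Limits —** The results concern the proportional limit with a sign teacher. Randomly flipped labels are not covered. We have not determined the best constant in Theorem 1, which is at least $\sqrt3$. In particular, we do not claim (2.2) for the hinge or logistic loss at positive $\lambda$.

## Appendix A. Reduced form of the equations

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $c_0=\mathbb EY=\sqrt{2/\pi}$.

**The proximal map —** Put $\psi_V=f_V/V$. It is characterised by $-\psi_V(h)\in\partial\ell(h+V\psi_V(h))$. The function $f_V$ is non-increasing, 1-Lipschitz and non-constant, and $f_V(0)>0$. The quantity $|f_V(h)|$ is non-decreasing in $V$, and is at most the distance from $h$ to any minimiser of $\ell$. The characterisation gives
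$$
\psi_{V_2}(h)=\psi_{V_1}\big(h+(V_2-V_1)\psi_{V_2}(h)\big).\tag{A.1}
$$
For a monotone loss $\psi_V\ge0$, so $\psi_V$ is non-increasing in $V$.

**The equations —** Since $0$ lies in the support of $H$, we have $\hat q>0$. Hence $\eta>0$, $\hat V>0$ and $\kappa\in(0,\infty)$. With $r=\omega/(\omega+\kappa)$, define the following functions of $\kappa$:
$$
D=\int r\,d\mu,\quad \tilde D=\int r^2d\mu,\quad s=\int r\,d\nu,\quad \tilde s=\int r^2d\nu,
$$
$$
a=\frac1s-1,\qquad b=\frac{\tilde s}{s^2}-1,\qquad \rho=\frac{\tilde D}{D},\qquad \beta=\frac{\tilde D}{D^2}.
$$
Let $P=-\mathbb Ef_V'(H)\in(0,1]$. Eliminating $\hat V,\hat m,\hat q$ shows that (2.1) is equivalent to
$$
\lambda V=\kappa D,\quad \alpha P=D,\quad \mathbb E[Yf_V(H)]=amP,\quad \eta^2=m^2b+\alpha\beta\,\mathbb Ef_V(H)^2.\tag{A.2}
$$
Note that $\alpha\beta=\rho/P$ and $\rho P=\tilde D/\alpha$. Since $\mathbb E[Gf_V(H)]=-\eta P$, we also have
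$$
\mathbb E\big[f_V(H)\,(H+f_V(H))\big]=(a-b)m^2P+(1-\rho)\,\mathbb Ef_V(H)^2.\tag{A.3}
$$

For a monotone loss, the third equation in (A.2) gives $m>0$. We then set
$$
t=\eta/m=\tan(\pi\varepsilon),\qquad X=Y+tG,\qquad F(x)=f_V(mx)/m.
$$
The function $F$ belongs to the class $\mathcal F$ of non-negative, non-increasing, 1-Lipschitz functions. For any $F\in\mathcal F$, write
$$
P=-\mathbb EF'(X),\qquad M=\mathbb E[YF(X)],\qquad S=\mathbb EF(X)^2.
$$
Integration by parts in $G$ and in $Y$ gives
$$
\mathbb E[XF(X)]=M-t^2P,\qquad M+P=c_0\,\mathbb EF(tG).\tag{A.4}
$$
The last two equations of (A.2) become
$$
M=aP,\qquad t^2=b+\rho S/P.\tag{A.5}
$$

**Continuity in $\alpha$ —** Add $n'-n=O(d)$ samples. By strong convexity, $\hat{\mathbf w}$ moves by at most $\lambda^{-1}$ times the norm of a subgradient of the added losses at the old minimiser. The old minimiser is independent of the new samples and has squared norm at most $2n\ell(0)/\lambda$. The new design matrix, divided by $\sqrt d$, has bounded operator norm with high probability. The subgradient therefore has norm $O_{\mathbb P}(\sqrt{n'-n})$. It follows that $m$, $q$ and $t$ are continuous in $\alpha$.

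## Appendix B. Theoretical toolbox

### B.1 The spectral functions

**Lemma 1.** *We have $0\le b\le a$, $\rho<1$ and $\beta\ge1$. The functions $a,b,\beta,\kappa D$ are non-decreasing in $\kappa$. The functions $D,\tilde D,a/\kappa,b/\kappa^2,\beta/\kappa^2$ are non-increasing. If $\kappa_2=k\kappa_1$, then*
$$
a_2\le ka_1+(1-k)b_1\quad(k\le1),\qquad ka_1-k^2b_1\le a_2\le ka_1\quad(k\ge1),
$$
$$
\kappa_2D_2-\kappa_1D_1\le\kappa_2\big(\tilde D_1\tilde D_2\big)^{1/2}.
$$

*Proof.* Complete $\nu$ to a probability measure by an atom at $\omega=0$. Then $s^2\le\tilde s\le s$, so $0\le b\le a$. From $\kappa\partial_\kappa r=r^2-r$ we obtain
$$
\kappa\,\partial_\kappa a=a-b,\qquad
\kappa\,\partial_\kappa b=\frac2{s^2}\min_x\int r(r-x)^2d\nu\in[0,2b].
$$
For the upper bound, take $x=s$ and use $r\le1$. The same computation with $\mu$ in place of $\nu$ applies to $\beta-1$. The bounds on $a_2$ follow by integrating $\partial_\kappa(a/\kappa)=-b/\kappa^2$. The last inequality follows from $\kappa_2r_2-\kappa_1r_1=(\kappa_2-\kappa_1)r_1r_2$ and Cauchy–Schwarz. The remaining claims are immediate. ∎

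As $\kappa\to0$, we have $D,\tilde D\to1$ and $a,b\downarrow a_0:=1/\nu(\mathbb R)-1$. The functions $b$ and $\beta$ are bounded, and $a/\kappa\ge1/\omega_{\max}$.

### B.2 Ramps

Let $P(K),M(K),S(K)$ be the three functionals of the ramp $\Lambda_K(x)=(K-x)_+$. Define
$$
A(t)=\frac t{\arctan t}-1.
$$
The function $A$ increases from $0$ to $\infty$. Since $\tan\theta/\theta\ge1+\theta^2/3$, we have $A(t)\ge t^2/5$ for $t\le1$.

**Lemma 2.** *For each $t>0$, the map $K\mapsto M(K)/P(K)$ is a bijection $\mathbb R\to(0,\infty)$ with positive derivative. Let $Q(a,t)$ be the value of $S(K)/P(K)$ when $M(K)/P(K)=a$. Then:*

1. *$Q(\cdot,t)$ is convex, $Q(0^+,t)=0$ and $Q\ge2a$.*
2. *$\partial_t\big(Q(a,t)/t^2\big)<0$.*
3. *$K=0$ corresponds to $a=A(t)$, and $A(t)+Q(A(t),t)=t^2$.*

*Proof.* Let $p_0$ be the density of $Y$. For $y>0$, put
$$
\bar P=\Pr(Y<y),\qquad \bar M=\mathbb E[Y(y-Y)_+]=c_0y-\bar P,\qquad \bar S=\mathbb E(y-Y)_+^2,
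$$
and extend these by zero to $y\le0$. Then $(P,M,S)(K)=\mathbb E(\bar P,\bar M,\bar S)(K-tG)$.

Thus $M/P$ and $S/P$ are the means of $\bar M/\bar P$ and $\bar S/\bar P$ under the density proportional to $\bar P(y)e^{-y^2/2t^2+Ky/t^2}$. By strict concavity of $\bar P$, the ratio $\bar M/\bar P$ increases from $0$ to $\infty$. The $K$-derivative of its mean is its covariance with $y/t^2$, which is positive. The density concentrates at $0$ as $K\to-\infty$ and escapes to infinity as $K\to\infty$. This proves the bijection. Since $\bar S/\bar P\le y^2$, it also gives $Q(0^+,t)=0$.

*(1)* On $y>0$ we have $\bar P''=-yp_0$, $\bar M''=yp_0$ and $\bar S''=2\bar P$. The ratio
$$
\frac{\bar P}{yp_0}=\int_0^1e^{y^2(1-x^2)/2}\,dx
$$
increases strictly from $1$. Hence $\bar S\ge2\bar M$, and so $Q\ge2a$.

For real $\gamma_1,\gamma_2$, the function $\bar S-\gamma_1\bar M-\gamma_2\bar P$ vanishes at $0$, and its second derivative has at most one positive zero. By Rolle's theorem it has at most two positive zeros. Gaussian convolution does not increase the number of sign changes [15]. Hence $Q-\gamma_1a-\gamma_2$ changes sign at most twice. It is positive for large $a$, since $a\sim c_0K$ and $Q\sim K^2$. If $Q$ were not convex, some line would give the signs $-,+,-,+$, a contradiction.

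*(2)* The operator $\mathcal D=K\partial_K+t\partial_t$ acts as $y\partial_y$ under the expectation. We have
$$
y(\bar S-2\bar M)'=2\bar S-2\,\mathbb E[Y^2;Y<y],\qquad 0\le y\bar P'\le\bar P,\qquad y(\bar M+\bar P)'=\bar M+\bar P.
$$
Therefore $\mathcal D(Q-2a)<2Q$ and $\mathcal Da=(1+a)(1-\mathcal DP/P)\ge0$. By (1), $\partial_aQ\ge2$. So
$$
t\,\partial_tQ=\mathcal D(Q-2a)-(\partial_aQ-2)\,\mathcal Da<2Q.
$$

*(3)* At $K=0$ we have $P=\arctan(t)/\pi$, and $M+P=t/\pi$ by (A.4). Also $\Lambda_0(x)(x+\Lambda_0(x))=0$, so $M+S=t^2P$. ∎

### B.3 Ramps are extremal

**Lemma 3.** *Let $F\in\mathcal F$ and $t>0$.*

1. *If $M\le M(0)$, then $M+S\le t^2M/A(t)$.*
2. *If $t^2P\le M+S$, then $M\ge A(t)P$.*

*Proof.* Assume $F\neq0$, and choose $K$ with $M(K)=M$. Let $p$ and $\phi_t$ be the densities of $X$ and $tG$. Put $j(x)=\mathbb E[Y\phi_t(x-Y)]$, so that $\int(\Lambda_K-F)j=0$.

The difference $\Lambda_K-F$ is non-increasing up to $K$ and non-positive afterwards. It is therefore non-negative to the left of some $x_0$ and non-positive to the right. For every non-increasing $\chi$,
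$$
\int(\Lambda_K-F)\chi j=\int(\Lambda_K-F)\big(\chi-\chi(x_0)\big)j\ge0.
$$
The functions $p/j=1/\mathbb E[Y\mid X=x]$ and $\phi_t/j$ are positive and decreasing. Taking $\chi=(\Lambda_K+F)p/j$ gives $S\le S(K)$. Taking $\chi=\phi_t/j$ and using (A.4) gives $P\le P(K)$.

If $K\le0$, then $S/M\le S(K)/M(K)\le t^2/A-1$, because $Q/a$ is non-decreasing in $a$. This proves (1), and also (2) when $K\le0$. If $K\ge0$, then $M/P\ge M(K)/P(K)\ge A$. ∎

*Proof of Theorem 3.* Equation (A.5), with $b\le a$ and $\rho<1$, gives $t^2P\le M+S$. By Lemma 3,
$$
A(t)\le a(\kappa).\tag{B.1}
$$
With $t=\tan(\pi\varepsilon)$ and $1+a=1/s$, this is the claim. ∎

## Appendix C. Proof of Theorem 1

In Sections C.1–C.4 the loss is monotone. The symbol $\lesssim$ hides absolute constants, and $\asymp$ means both $\lesssim$ and $\gtrsim$. Subscripts $1,2$ refer to the solutions at $\alpha_1<\alpha_2$, for the same model, loss and $\lambda$.

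We do not assume that $\kappa$ decreases with $\alpha$. Section C.2 treats the case where it grows by at most a bounded factor, and Section C.3 treats the rest.

### C.1 Removing the Gaussian noise

With $\sigma=\sqrt{1+t^2}$, the density of $X$ is
$$
p(x)=\frac2\sigma\,\phi\Big(\frac x\sigma\Big)\Phi\Big(\frac x{t\sigma}\Big).
$$
It is at most $1$, and on $x>0$ it is at most the density of $\sigma Y$. For $t\le1$ we have $p\gtrsim1$ on $[-3t,t]$.

Put $M^\circ=\mathbb E[YF(Y)]$ and $S^\circ=\mathbb EF(Y)^2$. For $t\le1$ it follows that
$$
\mathbb E[X_+F(X)]\le\sqrt2\,M^\circ,\qquad \mathbb E[F(X)^2;X>0]\le S^\circ.
$$

**Lemma 4.** *Every solution satisfies $\rho P\le3t$. There is an absolute $c_1>0$ such that, if $t\le1$, then:*

1. *$M^\circ\le2M$ and $S^\circ\le2S$.*
2. *$M\lesssim M^\circ$ whenever $a\ge2t^2$ or $\rho P\le c_1t$.*
3. *$t^2\lesssim b+\rho S^\circ/P$.*

*Proof.* Since $p\le1$, the region where $F\le P/2$ contributes at most $P/2$ to $P=-\int F'p$. Since $|F'|\le1$, we get $\Pr(F(X)>P/2)\ge P/2$. Thus $S\ge P^3/8$, and $t^2\ge\rho S/P\ge(\rho P)^2/8$.

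*(1)* Restrict the expectations to $G\le0$.

*(2)* If $a\ge2t^2$, then (A.4) gives $M\le\sqrt2M^\circ+M/2$.

Now suppose $\rho P\le c_1t$. By (A.5),
$$
\rho^2F(-t)^2\Pr(X\le-t)\le\rho^2S\le\rho Pt^2.
$$
So $\rho F(-t)\le\epsilon t$ with $\epsilon\lesssim\sqrt{c_1}$, and we may assume $\epsilon\le\frac12$. The function $x+\rho F(x)$ is non-decreasing. It is therefore at most $-t/2$ for $x\le-t$, and at most $x_++\epsilon t$ elsewhere.

From $b\le a$, (A.4) and (A.5), we have $\mathbb E[F(X)(X+\rho F(X))]\ge0$. Hence
$$
\frac t2\,\mathbb E[F(X);X\le-t]\le\sqrt2M^\circ+\epsilon t\,\mathbb EF(X).
$$
On the other hand,
$$
\mathbb EF(X)\le\mathbb E[F(X);X\le-t]+2tF(-t)+\frac{\mathbb E[X_+F(X)]}t\lesssim\mathbb E[F(X);X\le-t]+\frac{M^\circ}t.
$$
For small $c_1$, these two bounds give $t\,\mathbb EF(X)\lesssim M^\circ$.

Given $X=x$, the variable $Y$ is a $\mathcal N(x/\sigma^2,t^2/\sigma^2)$ variable conditioned to be positive. Its mean is at most $x_++t$. Thus $M\le\mathbb E[X_+F(X)]+t\,\mathbb EF(X)\lesssim M^\circ$.

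*(3)* Split $F=F_-+F_+$, with $F_-=(F-F(0))_+$ and $F_+=\min(F,F(0))$. We mark their functionals with the same subscripts.

Since $F_-\le\Lambda_0$, (A.4) gives $S_-\le-\mathbb E[XF_-(X)]\le t^2P-M_-$. Lemma 3(1) gives $M_-\ge(A/t^2)(M_-+S_-)$. Together,
$$
S_-\le(1-A/t^2)\,t^2P\le\tfrac45t^2P.
$$

Next, let $\Delta=F(0)-F(t)\le t$. Then
$$
S_+\le S^\circ+tF(0)^2\le S^\circ+2tF(t)^2+2t\Delta^2.
$$
We have $tF(t)^2\lesssim S^\circ$ and $\Delta\lesssim P$. Also $\Delta^3\lesssim S^\circ$, because $F\ge\Delta/2$ on $[0,\Delta/2]$. The inequality $t\Delta^2\le\epsilon t^2\Delta+\Delta^3/\epsilon$ now yields
$$S_+\lesssim\epsilon t^2P+S^\circ/\epsilon\qquad(0<\epsilon<1).$$
For a small absolute $\epsilon$,
$$
S\le\tfrac98S_-+9S_+\le\tfrac{19}{20}t^2P+O(S^\circ).
$$
Insert this in (A.5). ∎

### C.2 Bounded growth of the effective ridge

**Lemma 5.** *For each $B\ge1$ there is $C_B$, depending only on $B$, with the following property. If $t_1,t_2\le1$, and either $\kappa_2\le B\kappa_1$ or $a_2\le Ba_1$, then $t_2\le C_Bt_1$.*

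*Proof.* Constants here may depend on $B$. Let $k=\kappa_2/\kappa_1$. By (B.1), $t_2^2\le5a_2$.

Suppose $a_2\le Ba_1$ and $k>2B$. Lemma 1 gives
$$2Ba_1-4B^2b_1\le a(2B\kappa_1)\le Ba_1.$$
So $a_2\le4B^2b_1\le4B^2t_1^2$, and we are done. After replacing $B$ by $2B$, it remains to treat $k\le B$.

We may assume $a_2>2Bt_1^2$. Then $a_1\ge2t_1^2$, so $M_1\asymp M_1^\circ$ by Lemma 4. Also $a_2\le ka_1+b_1\le ka_1+a_2/2$, so
$$
a_2/\kappa_2\le2a_1/\kappa_1.\tag{C.1}
$$
Since $V_2\le BV_1$, we have $f_{V_2}\le Bf_{V_1}$ and $\psi_{V_2}\ge\psi_{V_1}/B$. Define
$$
N(m,V)=\mathbb E[Y\psi_V(mY)],\qquad \Gamma(m,V)=\frac{\mathbb Ef_V(mY)^2}{m\,N(m,V)}.
$$
By (A.2), $mM/V=\lambda ma/(\kappa\alpha)$, while $mM^\circ/V=N(m,V)$. If $m_2\le m_1$, then
$$
\frac{\lambda m_2a_2}{\kappa_2\alpha_2}\gtrsim N(m_2,V_2)\gtrsim N(m_1,V_1)\gtrsim\frac{\lambda m_1a_1}{\kappa_1\alpha_1}.
$$
With (C.1), this shows that $m_2\gtrsim m_1$ in all cases.

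The quantity $\Gamma(m,V)$ is the mean of the non-increasing function $Vf_V(h)/h$ under the weight $h\psi_V(h)\phi(h/m)$ on $h>0$. These weights increase with $m$ in likelihood-ratio order, so $\Gamma$ is non-increasing in $m$. Moreover,
$$
m^2\Gamma=\frac2{N(m,V)}\int_0^\infty f_V(h)^2\phi(h/m)\,dh
$$
is non-decreasing in $m$. Hence $\Gamma(m_2,V_2)\lesssim\Gamma(m_2,V_1)\lesssim\Gamma(m_1,V_1)$.

At any solution, $\rho aS^\circ/M^\circ=\lambda\beta\,(a/\kappa)\,\Gamma(m,V)$. Lemma 1 gives $b_2\le B^2b_1$ and $\beta_2\le B^2\beta_1$. Using Lemma 4 and (C.1),
$$
t_2^2\lesssim b_2+\frac{\rho_2a_2S_2^\circ}{M_2^\circ}\lesssim b_1+\frac{\rho_1a_1S_1^\circ}{M_1^\circ}\lesssim b_1+\frac{\rho_1S_1}{P_1}=t_1^2.\qquad∎
$$

### C.3 Large growth of the effective ridge

**Lemma 6.** *There are absolute constants $L_0,B\ge1$ with the following property. If $\kappa_1\le\kappa_2$, $L_0t_1\le t_2\le1$ and $\rho_1P_1\le c_1t_1$, then $\kappa_2\le B\kappa_1$ or $a_2\le Ba_1$.*

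*Proof.* Put $L=t_2/t_1$ and $\psi_i=\psi_{V_i}$. By Lemma 1, $V_1\le V_2$, $P_2\le P_1$ and $\rho_2P_2\le\rho_1P_1$. Thus Lemma 4(2) applies to both solutions.

Let $R$ have density $xe^{-x^2/2}$ on $x>0$, independently of $G$. Then $\mathbb E[Y\chi(Y)]=c_0\mathbb E\chi(R)$ for any $\chi$. By (A.2) and (A.4),
$$
\mathcal M_i:=\mathbb E\psi_i(m_iR+\eta_iG)=a_i\mathcal P_i,\qquad
\mathcal P_i:=\mathbb E\psi_i(\eta_iG)-\mathcal M_i=\frac{m_iP_i}{c_0V_i}=\frac{\lambda m_i}{c_0\kappa_i\alpha_i}.
$$
Lemmas 1 and 4 therefore give
$$
\mathcal M_i\asymp\mathbb E\psi_i(m_iR),\qquad \frac{\mathcal M_2}{\mathcal M_1}\le\frac{m_2}{m_1},\qquad \frac{\mathcal P_2}{\mathcal P_1}\le\frac{m_2\kappa_1}{m_1\kappa_2}.\tag{C.2}
$$

*Step 1: the shift in (A.1) is small.* Put $\psi_*=\psi_2(-2\eta_2)$. Lemma 1 gives $(1-V_1/V_2)^2\le\tilde D_1\beta_2$, and (A.2) gives $\alpha_2\beta_2S_2\le t_2^2$. Hence
$$
(1-V_1/V_2)^2S_2\le\rho_1P_1t_2^2\le3t_2^3/L.
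$$
Restricting to $X_2\le-2t_2$ gives $S_2\gtrsim t_2(V_2\psi_*/m_2)^2$. For large $L_0$ we conclude that
$$
(V_2-V_1)\psi_*\le\eta_2.\tag{C.3}
$$
By (A.1), $\psi_2(h)\ge\psi_1(h+\eta_2)$ for $h\ge-2\eta_2$.

*Step 2: $\eta_2\ge2\eta_1$.* If $m_2\le m_1$, then
$$
\mathcal M_2\ge\Phi(-1)\,\mathbb E\psi_2(m_2R-\eta_2)\ge\Phi(-1)\,\mathbb E\psi_1(m_1R)\gtrsim\mathcal M_1.
$$
By (C.2), $m_2\gtrsim m_1$ in all cases. Thus $\eta_2/\eta_1=Lm_2/m_1\ge2$ for large $L_0$.

*Step 3: $\mathcal P_1\lesssim\mathcal P_2$.* Let $d\Pi=-\psi_2'(h)\,dh$ and $\sigma^2=1+t_2^2$. Then $\mathcal P_2=\int J\,d\Pi$, where
$$
J(h)=\Pr(\eta_2G<h<\eta_2G+m_2R)=\frac1\sigma\,e^{-h^2/(2m_2^2\sigma^2)}\,\Phi\Big(\frac h{\eta_2\sigma}\Big).
$$
We need two lower bounds:
$$
J(h)\gtrsim\Phi(h/\eta_2)\quad(h\le0),\qquad J(h)\gtrsim\Pr(m_2R+\eta_2G_+>h)\quad(h\ge-2\eta_2).\tag{C.4}
$$
The first holds because $e^{x^2/2}\Phi(-x)$ is decreasing. It implies the second on $[-2\eta_2,0]$. For $h>0$, the probability in the second bound is at most
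$$2\Pr(m_2R+\eta_2G>h)=2J(h)+2\Phi(-h/\eta_2),$$
and $\Phi(-h/\eta_2)\le e^{-h^2/2\eta_2^2}\lesssim J(h)$.

Put $\mathcal M_*=\mathbb E\psi_2(m_2R+\eta_2G_+)$. We have $\mathcal M_1\ge\mathcal M_*$. For $m_2\ge m_1$ this follows pointwise. For $m_2<m_1$ it follows from $\mathcal M_1\ge\mathcal M_2$, by (C.2). Using (C.4),
$$
\psi_*-\mathcal M_1\le\psi_*-\mathcal M_*=\int_{-2\eta_2}^\infty\Pr(m_2R+\eta_2G_+>h)\,d\Pi\lesssim\mathcal P_2.\tag{C.5}
$$

To control the part of $\psi_1$ above $\psi_*$, we claim that
$$
V_1\big(\psi_1(h)-\psi_*\big)_+\le V_2\big(\psi_2(h-\eta_2)-\psi_*\big)_+.\tag{C.6}
$$
Suppose $x_1=\psi_1(h)>\psi_*$, and let $x_2=\psi_2(h-(V_2-V_1)\psi_*)$. The corresponding proximal points $z_i$, for which $-x_i\in\partial\ell(z_i)$, satisfy
$$z_2-z_1=V_2(x_2-\psi_*)-V_1(x_1-\psi_*).$$
If this were negative, monotonicity of $\partial\ell$ would give $x_2\ge x_1$, which makes it non-negative. So it is non-negative, and (C.3) gives (C.6).

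The function $x\Phi(-x)$ decreases on $x\ge1$. By (C.6), Step 2 and (C.4),
$$
V_1\mathbb E\big(\psi_1(\eta_1G)-\psi_*\big)_+\le V_2\int_{-\infty}^{-2\eta_2}\Phi\Big(\frac h{2\eta_1}\Big)d\Pi\le\frac{2\eta_1V_2}{\eta_2}\int_{-\infty}^{0}\Phi\Big(\frac h{\eta_2}\Big)d\Pi\lesssim\frac{\eta_1}{\eta_2}V_2\mathcal P_2.
$$
The last expression equals $m_1P_2/(c_0L)$, which is at most $V_1\mathcal P_1/L$. Adding (C.5) gives $\mathcal P_1\lesssim\mathcal P_2+\mathcal P_1/L$. For large $L_0$ this proves Step 3.

*Step 4: conclusion.* If $m_2\le m_1$, then (C.2) and Step 3 give $\kappa_2\lesssim\kappa_1$. If $m_2\ge m_1$, then
$$\mathcal M_2\lesssim\mathbb E\psi_2(m_2R)\le\mathbb E\psi_1(m_1R)\lesssim\mathcal M_1,$$
so $a_2=\mathcal M_2/\mathcal P_2\lesssim a_1$. ∎

### C.4 Monotone losses

Take $B$ from Lemma 6, and fix $L>\max(L_0,C_1,C_B,3/c_1)$. Let $\alpha<\alpha'$, and write $t=t(\alpha)$.

If $t>L^{-2}$, then $\varepsilon(\alpha)\ge1/(4L^2)$. Since $\varepsilon(\alpha')<\frac12$, the theorem holds with $C=2L^2$.

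Now let $t\le L^{-2}$, and suppose $t(\alpha')>L^2t$. By continuity there are $\alpha<\alpha_1<\alpha_2$ with $t_1=Lt$ and $t_2=L^2t\le1$. Since $L>C_1$, Lemma 5 forces $\kappa(\alpha)<\kappa_1<\kappa_2$. Consequently,
$$
\rho_1P_1=\tilde D(\kappa_1)/\alpha_1\le\tilde D(\kappa(\alpha))/\alpha\le3t\le c_1t_1.
$$
Lemmas 6 and 5 now give $t_2\le C_Bt_1$, a contradiction. Hence $t(\alpha')\le L^2t$. Concavity of $\arctan$ gives $\varepsilon(\alpha')\le L^2\varepsilon(\alpha)$. ∎

### C.5 Non-monotone losses

Constants here depend on $\ell$. Such a loss has a minimiser, and grows at least linearly in both directions. Write $f^*$ for $f_V$ at $V=1$. For small $\zeta>0$, take $\mathbf u=\mathbf v$ and
$$
\mu=\zeta^2\delta_1+(1-\zeta^2)\delta_\zeta,\qquad \nu=\delta_1,\qquad \lambda=\zeta/2.
$$
Any other value of $\lambda$ is obtained by rescaling the features.

Here $a=\kappa$, $b=0$ and $1\le\beta\le\beta(\infty)\le2$. For $\alpha\le\frac12$ we have $\zeta/(\zeta+\kappa)\le D\le\frac12$. Thus $\kappa\ge\zeta$, $\kappa D\in[\zeta/2,2\zeta]$ and $V\ge1$.

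*At $\alpha_1=\zeta$.* Since $|f_V(h)|\le O(1)+|h|$, the last equation of (A.2) gives $\eta=O(\sqrt\zeta\,(1+|m|))$. The third equation gives
$$
\frac{\kappa D}\zeta\,m=\mathbb E[Yf_V(H)]\ge c_0f^*(0)-m_+-\eta,\qquad \frac{\kappa D}\zeta\in\Big[\frac12,2\Big].
$$
For small $\zeta$ this excludes $m\le0$, and then bounds $m$ away from zero. Hence $\varepsilon(\alpha_1)=O(\sqrt\zeta)$.

*At $\alpha_2=\frac12$.* Now $\|f_V(H)\|_{L^2}\le\sqrt2\,\eta$. We may assume $m>0$ and $\eta\le m/4$, as otherwise the error is already bounded below.

Let $z=H+f_V(H)$. Convexity gives $\ell(z)\le\ell(0)-z\psi_V(H)$. By (A.3), $\mathbb E\ell(z)\le\ell(0)$, so $\mathbb E|z|=O(1)$. Since $\mathbb Ez\ge c_0m-\sqrt2\eta\ge0.4\,m$, we get $m\le m_{\max}$ for a constant $m_{\max}$. Finally,
$$
(1+\sqrt2)\,\eta\ge\|f^*(mY)\|_{L^2}\ge\min_{0\le x\le m_{\max}}\|f^*(xY)\|_{L^2}>0,
$$
because $f^*(0)>0$. Thus $\eta/m$ is bounded below independently of $\zeta$. ∎

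## Appendix D. Proof of Theorem 2

### D.1 The ramp system

For the squared hinge loss, $F=\tau\Lambda_K$, with $K=1/m$ and $\tau=V/(1+V)=\kappa D/(\lambda+\kappa D)$. The equations become
$$
M(K)/P(K)=a,\qquad t^2=b+\tau\rho\,Q(a,t),\qquad \alpha=\frac D{\tau P(K)}.\tag{D.1}
$$
We also consider (D.1) at $\lambda=0$, where $\tau=1$.

Fix $\kappa>0$. By Lemma 2, $(b+\tau\rho Q(a,t))/t^2$ is strictly decreasing in $t$. It diverges as $t\to0$, and it is below $1$ when $A(t)=a$. Thus (D.1) has a unique solution, and $K>0$ there. By the implicit function theorem, $t$ and $\alpha=\alpha(\kappa,\lambda)$ are real-analytic in $\kappa>0$ and $\lambda\ge0$.

As $\kappa\to\infty$, we have $D\to0$. Meanwhile $t^2\ge2\tau\beta(\kappa D)(a/\kappa)$ and $P(K)\ge\arctan(t)/\pi$ stay bounded below. So $\alpha(\kappa,\lambda)\to0$.

For $\lambda>0$, uniqueness in (2.1) makes $\alpha(\cdot,\lambda)$ injective, hence strictly decreasing. Its limit $\alpha(\cdot,0)$ is non-increasing, analytic and non-constant, so it is strictly decreasing too.

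### D.2 The inequality

Take two solutions of (D.1) with the same $\lambda\ge0$ and $\alpha_1<\alpha_2$. Then $k=\kappa_2/\kappa_1<1$.

Since $\kappa\tau\rho=\tau\beta\,\kappa D$ is non-decreasing, $k\tau_2\rho_2\le\tau_1\rho_1$. Lemma 1 gives $b_2\le b_1$ and $a_2\le(1-k)b_1+ka_1$. As $Q(\cdot,t_2)$ is increasing and convex,
$$
t_2^2\le b_1+Q(b_1,t_2)+\tau_1\rho_1Q(a_1,t_2).\tag{D.2}
$$

Suppose $A(t_2)>t_1^2$. Then $t_2>t_1$ and $b_1<A(t_2)$. Parts (1) and (3) of Lemma 2 give
$$
b_1+Q(b_1,t_2)\le\frac{b_1t_2^2}{A(t_2)}\le\frac{t_2^2}{t_1^2}\,b_1.
$$
Part (2) gives
$$
\tau_1\rho_1Q(a_1,t_2)<\frac{t_2^2}{t_1^2}\,\tau_1\rho_1Q(a_1,t_1)=\frac{t_2^2}{t_1^2}\,(t_1^2-b_1).
$$
Adding these two bounds contradicts (D.2).

Therefore $A(t_2)\le t_1^2$, which is the first inequality in (2.2). The second follows from $\theta\cot\theta\le1-\theta^2/3$ and $\cos^2\theta\ge1-\theta^2$. This proves (a).

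### D.3 Vanishing regularisation

Fix $\alpha$ and one of the three losses, and let $\lambda\to0$ along a sequence.

**Claim 1.** *If $\kappa$ stays away from $0$, then along a subsequence $(\kappa,t)$ converges to a solution of (D.1) with $\lambda=0$.*

We have $V=\kappa D/\lambda\to\infty$, and $1-\rho$ is bounded below. Set $c_V=1$ for the two hinge losses and $c_V=\log V$ for the logistic loss. Write $f=f_V(H)$ and $z=H+f$.

In each case $fz\le c_Vf+1$. For the logistic loss this follows from $f\le Ve^{-z}$. Hence (A.3) gives $\|f\|_{L^2}=O(c_V)$. The functions $b,\beta$ are bounded, and $aP=(a/\kappa)(\kappa D)/\alpha$ is bounded below. So (A.2) gives $m,\eta=O(c_V)$.

The 1-Lipschitz functions $x\mapsto f_V(c_Vx)/c_V$ converge pointwise to $\Lambda_1$. Pass to a subsequence along which $(m,\eta)/c_V\to(\bar m,\bar\eta)$. The bound $\eta^2\ge\alpha\mathbb Ef^2$ forces $\bar\eta>0$. Then
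$$P=-\mathbb E[Gf]/\eta\ \longrightarrow\ \Pr(\bar mY+\bar\eta G<1)>0.$$
So $D=\alpha P$ shows that $\kappa$ has a finite limit. The third equation of (A.2) gives $\bar m>0$. The limit solves (D.1) with $K=1/\bar m$.

**Claim 2.** *If $\alpha<\bar\alpha:=\alpha(\bar\kappa,0)$ for some $\bar\kappa>0$, then $\kappa$ stays away from $0$.*

Let $\bar t,\bar K$ solve (D.1) at $(\bar\kappa,0)$. Put $\bar X=Y+\bar tG$ and $\bar\Lambda=\Lambda_{\bar K}(\bar X)$, so that $\bar X+\bar\Lambda\ge\bar K>0$. Since $b\ge a_0$ and $\beta\ge1$,
$$
S\le\frac{t^2-a_0}\alpha,\qquad 0<\mathbb E\bar\Lambda^2\le\frac{\bar t^2-a_0}{\bar\alpha}.
$$
Use Cauchy–Schwarz and $(t^2-a_0)(\bar t^2-a_0)\le(t\bar t-a_0)^2$ to get
$$
0\le\mathbb E\big[F(X)(\bar X+\bar\Lambda)\big]\le\frac{(a-t\bar t)D}\alpha+\frac{t\bar t-a_0}{\sqrt{\alpha\bar\alpha}}.
$$
Equivalently,
$$(t\bar t-a_0)\big(D-\sqrt{\alpha/\bar\alpha}\big)\le(a-a_0)D.$$
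If $\kappa\to0$ along a subsequence, this forces $t\bar t\to a_0$. But $t\bar t-a_0\ge t(\bar t-\sqrt{a_0})$ with $\bar t>\sqrt{a_0}$, and Lemma 4 gives $t\ge\tilde D/(3\alpha)\to1/(3\alpha)$. This contradiction proves the claim.

We can now prove (b). If $\kappa_2\to0$ along a subsequence, then (B.1) gives $A(t_2)\le a(\kappa_2)\to a_0$, while $t_1^2\ge b(\kappa_1)\ge a_0$. So (2.2) holds in the limit. Otherwise, Claim 1 applies at $\alpha_2$. Claims 2 and 1 then apply at $\alpha_1$, and Section D.2 gives (2.2).

### D.4 Sharpness

Fix $\theta\in(0,\pi/2)$. For small $\zeta>0$, take $\mathbf u=\mathbf v$ and
$$
\mu=\zeta\,\delta_1+(1-2\zeta)\,\delta_\zeta+\zeta\,\delta_{\zeta^3},\qquad \nu=\cos^2\!\theta\;\delta_1+\sin^2\!\theta\;\delta_{\zeta^3}.
$$
Consider (D.1) at $\lambda=0$, with $\kappa_1=\sqrt\zeta$ and $\kappa_2=\zeta^2$. As $\zeta\to0$,
$$
a_i,\,b_i\to\tan^2\theta\quad(i=1,2),\qquad \rho_1\to0,\qquad \rho_2\to1.
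$$
The $t_i$ stay in a compact subset of $(0,\infty)$, since $t_i^2\ge b_i$ and $A(t_i)\le a_i$. Hence $t_1\to\tan\theta$. Any limit point of $t_2$ solves $t^2=\tan^2\theta+Q(\tan^2\theta,t)$. By parts (2) and (3) of Lemma 2, its only solution is given by $A(t)=\tan^2\theta$. This is equality in (2.2), with $\varepsilon_1=\theta/\pi$.

For (b), choose $\alpha_i=\alpha(\kappa_i,0)$. Claims 1 and 2, with the strict monotonicity of $\alpha(\cdot,0)$, show that the errors converge to those of these two solutions as $\lambda\to0$.

For (a), use the continuity of (D.1) at $\lambda=0$, and rescale the features to reach any prescribed $\lambda>0$.

Finally, $\varepsilon_2/\varepsilon_1\to\sqrt3$ along the equality curve as $\theta\to0$. ∎
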